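# Round-by-Round Optimality of Implicit Filtering for High-Dimensional Least Squares Problems with Gaussian Noise Fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider least squares problems in $N$ variables whose residual is a well-conditioned affine map plus a smooth isotropic Gaussian field with independent components. The noise has any fixed amplitude, and $N\to\infty$ with the number of residuals proportional to $N$. For each fixed $k$ we find the smallest residual that any method can reach with $k$ rounds of sampling and $o(N^2)$ evaluations. With suitable scales, $k$ steps of an implicit filtering Gauss-Newton method, started at the minimizer of the affine problem, come arbitrarily close to it with $O(N)$ evaluations. We also find the exact limit for fully adaptive methods with $o(N)$ evaluations. For square systems the first limit tends to zero as $k$ grows, while the second is positive once the noise is steep enough.

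## 1. Introduction

This paper asks how small a sampling method can make a noisy residual in a given number of iterations. For a class of random problems we compute the answer and show that a form of implicit filtering attains it.

Implicit filtering [17] takes Newton-like steps with difference derivatives on a stencil whose radius, the *scale*, shrinks as the iteration proceeds. Kelley [19] combined it with the Gauss-Newton method for residuals $R=R_s+\Phi$, where $R_s$ is smooth and $\Phi$ is noise. He pointed out that the basic convergence theorem holds equally for coordinate search, and so cannot account for the method's performance. He also left open the choice of the smallest scale. The convergence rates in [8, 19] require noise that vanishes rapidly at the solution.

We address both questions for noise that does not decay and need not be small. We take $R_s$ affine and well conditioned, with no outlying singular values. We take $\Phi$ to be a smooth isotropic Gaussian field, and we let the dimension $N$ grow. Assumption 2.1 gives the details. The goal is to make the computed residual $\|R\|$ small. We prove three things.

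- No method that uses $k$ rounds of sampling and $o(N^2)$ evaluations can bring $\|R\|^2$ asymptotically below an explicit number $U_k$. Here $k$ is fixed. The method may know $R_s$, sample anywhere, and compute without limit.
- An implicit filtering Gauss-Newton method, started at the minimizer of $\|R_s\|$, comes arbitrarily close to $U_k$ in $k$ iterations and $O(N)$ evaluations. Its optimal scales solve a deterministic problem in $k$ variables, and the smallest one is positive.
- Methods with $o(N)$ evaluations, in any number of rounds, have an explicit best limit $U_\circ$. For square systems $U_k\to0$ at every noise level, whereas $U_\circ>0$ above a sharp threshold.

Derivative-free and smoothed Gauss-Newton methods are analyzed in [25, 6, 14], and [24] gives worst-case lower bounds for a class of methods that use linearizations. The work closest to ours is that of Montanari and Subag [20, 21] on random polynomial equations on a sphere. They construct an algorithm and prove it optimal among algorithms that depend in a Lipschitz way on the coefficients, as Huang and Sellke [18] had done for spin glasses. Their threshold describes the limit of many iterations. Our lower bound assumes no regularity of the method, is exact for every $k$, and is attained from residual values. Neither result contains the other, because a Lipschitz algorithm may read every coefficient.

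We borrow several ideas. Orthogonal steps through the interior of a sphere are due to Subag [22], and the iteration in § 4 resembles incremental message passing [11]. Gaussian conditioning along an iteration is used in [4, 3]. Optimality at each iteration was proved for first-order estimation methods in [7]. Lemma 3.2 is an elementary relative of the measure decompositions in [1, 12].

All of our results are asymptotic in $N$. For overdetermined problems we prove no lower bound for methods that use both an unbounded number of rounds and order $N$ or more evaluations.

We describe the noise and the effect of a stencil in § 2. The algorithm and its optimality are the subject of § 3. In § 4 we treat methods with $o(N)$ evaluations, and in § 5 we apply the results to square systems.

## 2. Noise and Filtering

### 2.1 The Problem Class

We minimize $f=\|R\|^2/2$, where $R:\mathbb R^N\to\mathbb R^M$ is

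$$R(x)=Jx+r^*+\Phi(x). \tag{1}$$

The matrix $J$ and the vector $r^*$ are deterministic.

**Assumption 2.1**

- *Either $M=N$, and we put $\alpha=1$, or $N/M\to\alpha\in(0,1)$. Also $J^Tr^*=0$ and $\|r^*\|^2\to u^*$.*
- *The empirical eigenvalue distribution of $J^TJ$ converges weakly to a law $\mu_0$ with compact support in $(0,\infty)$. The greatest distance of an eigenvalue from that support tends to zero.*
- *The components of $\Phi$ are independent centered Gaussian fields with covariance $M^{-1}B(\|x-x'\|^2/2)$, where*
$$B(t)=\int e^{-\omega t}\,\nu(d\omega).$$
*Here $\nu$ is a nonzero finite measure on a bounded subset of $(0,\infty)$, independent of $N$.*

This assumption is in force throughout. It places the minimizer of the affine problem at the origin. We write $v(t)=-B'(t)$, so that $B(0)$ is the squared amplitude of the noise and $v(0)$ is its squared slope.

Constants $C,c>0$ do not depend on $N$, and $o(1)$ means convergence to zero in probability. Convergence is *exponential* if, for each $\theta>0$, an error larger than $\theta$ has probability at most $e^{-cN}$ for some $c$ and all large $N$. A random vector or matrix is *standard* if its entries are independent $\mathcal N(0,1/M)$. The Gaussian and concentration inequalities we use are in [23].

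### 2.2 The Stencil as a Filter

Let $\mathcal H$ be the space of complex square-integrable functions of $(\omega,\xi)$, where $\omega$ has measure $\nu$ and, given $\omega$, $\xi\sim\mathcal N(0,\omega I_N)$. We regard $\mathcal H$ as a real Hilbert space. For real $t$ put $\varphi_t(x)=e^{-\omega t/2}e^{i\xi\cdot x}$. Then

$$\langle\varphi_t(x),\varphi_{t'}(x')\rangle=B\big((t+t'+\|x-x'\|^2)/2\big). \tag{2}$$

On bounded sets, the derivatives of $\varphi$ in $(x,t)$ are bounded uniformly in $N$.

Let $G$ consist of $M$ independent isonormal Gaussian processes on $\mathcal H$, each divided by $\sqrt M$. Thus $G$ sends orthonormal vectors to independent standard vectors in $\mathbb R^M$. Define the *filtered noise* $\Phi_t(x)=G\varphi_t(x)$. By (2) we may take $\Phi=\Phi_0$.

**Lemma 2.1** *Let $\mathcal Y\subset\mathcal H$ be the image, under a $C_0$-Lipschitz map, of a subset of a Euclidean ball of radius $C_0$ and dimension at most $C_0N$. There is $C$, depending on $C_0$, such that for $0<\theta\le C_0$ and $z\ge0$,*

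$$\mathbb P\Big\{\sup_{g\in\mathcal Y,\ \|g\|\le\theta}\|Gg\|>C\sqrt\theta+\theta z\Big\}\le e^{-Mz^2/2}.$$

*Proof.* By Dudley's inequality the index set has Gaussian width at most $C\int_0^\theta\sqrt{N\log(C/r)}\,dr\le C\sqrt{N\theta}$. Chevet's inequality bounds the expected supremum by $C\sqrt\theta$. Gaussian concentration gives the tail. □

In particular, with probability tending to one, $\Phi_t(x)$ and its first two derivatives are bounded by $C$ on any fixed bounded set of $(x,t)$. For each integer $r\ge1$, cover the ball of radius $r$ by $(3r)^N$ unit balls and apply the lemma to each. A union bound gives $\|\Phi(x)\|\le C\sqrt{\log(2+\|x\|)}$ for all $x$. Hence there is $r_0$ such that, with probability tending to one,

$$\|R(x)\|^2\ge u^*+B(0)+1\quad\text{whenever }\|x\|\ge r_0. \tag{3}$$

Our stencil is $\{x\pm hs_i\}_{i=1}^n$, where the $s_i$ are independent and uniform on the unit sphere. Define

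$$\bar R_h(x)=\frac1n\sum_{i=1}^n\frac{R(x+hs_i)+R(x-hs_i)}2,\qquad
\nabla_hR(x)=\frac Nn\sum_{i=1}^n\frac{R(x+hs_i)-R(x-hs_i)}{2h}\,s_i^T.$$

With the $N$ coordinate directions, the second formula would give the usual central difference Jacobian.

**Lemma 2.2** *Fix $h>0$. Let $x$ be bounded and independent of the $s_i$; it may depend on $\Phi$. If $n\to\infty$, then*
$$\bar R_h(x)=Jx+r^*+\Phi_{h^2}(x)+o(1).$$
*If $n/N\to\infty$, then also $\nabla_hR(x)=J+\Phi'_{h^2}(x)+o(1)$ in operator norm.*

*Proof.* Condition on $\Phi$ and $x$, with $R$ bounded and $C$-Lipschitz on a ball containing the stencil. The mean of $\bar R_h$ is the average of $R$ over the sphere of radius $h$, and its mean square deviation is at most $C/n$.

By the divergence theorem, the mean of $\nabla_hR$ is the average of $R'$ over the ball of radius $h$. For unit vectors $a,b$, the number $a^T\nabla_hR\,b$ is an average of $n$ independent terms. Each is $N$ times a product of two odd Lipschitz functions on the sphere, so it has bounded subexponential norm. Bernstein's inequality and a net of $9^{M+N}$ pairs $(a,b)$ show that the deviation is $o(1)$ when $n/N\to\infty$.

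Averaging over the sphere or the ball multiplies $\varphi_0(x)$ by $\mathbb E_se^{ih\xi\cdot s}$, with $s$ uniform on the unit sphere or ball. Given $\omega$, we have $\|\xi\|^2/N\to\omega$, and $\sqrt N$ times a coordinate of $s$ tends in law to $\mathcal N(0,1)$. By dominated convergence, both multipliers differ from $e^{-\omega h^2/2}$ by $o(1)$ in $L^4$. Apply Lemma 2.1 to these differences multiplied by $\varphi_0(x)$ and by $\varphi_0'(x)b$. □

### 2.3 Orthogonal Paths

Fix $\rho\ge0$ and let $\psi(p)=\varphi_{\rho-\|p\|^2}(p)$. By (2),

$$\langle\psi(p),\psi(p')\rangle=B(\rho-p\cdot p'). \tag{4}$$

We call $p_0,\dots,p_k$ an *orthogonal path* if each step $d_j=p_{j+1}-p_j$ is orthogonal to $S_j=\operatorname{span}(p_0,\dots,p_j)$. Its squared scales are $t_j=\rho-\|p_j\|^2$. To any sequence $t_0\ge\dots\ge t_k$ we attach the nonnegative numbers

$$\delta_j=t_j-t_{j+1},\quad v_j=v(t_j),\quad \beta_j=v_j-v_{j-1},\quad \epsilon_j=B(t_j)-B(t_{j-1})-v_{j-1}\delta_{j-1}, \tag{5}$$

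with $\beta_0=v_0$ and $\epsilon_0=B(t_0)$. Put $e_0=\psi(p_0)$, $D_0=\psi'(p_0)$ and, for $j\ge1$,

$$e_j=\psi(p_j)-\psi(p_{j-1})-\psi'(p_{j-1})d_{j-1},\qquad D_j=\psi'(p_j)-\psi'(p_{j-1}).$$

**Lemma 2.3** *Let $a\perp S_j$. Then $e_j$ and $D_ja$ are orthogonal to each other, and to $\psi(p_i)$ and the range of $\psi'(p_i)$ for all $i<j$. Moreover $\|e_j\|^2=\epsilon_j$ and $\|D_ja\|^2=\beta_j\|a\|^2$.*

*Proof.* With $t=\rho-p\cdot p'$, differentiation of (4) gives

$$\langle\psi'(p)a,\psi(p')\rangle=v(t)\,a\cdot p',\qquad
\langle\psi'(p)a,\psi'(p')b\rangle=v(t)\,a\cdot b+B''(t)(a\cdot p')(b\cdot p).$$

We have $\rho-p_j\cdot p_i=t_i$ for $i\le j$, and $d_{j-1}\cdot p_i=0$ for $i<j$. Substitution gives the orthogonality to the vectors with index $i<j$. It follows that

$$\|e_j\|^2=\langle e_j,\psi(p_j)\rangle,\quad \langle D_ja,e_j\rangle=\langle D_ja,\psi(p_j)\rangle,\quad \|D_ja\|^2=\langle D_ja,\psi'(p_j)a\rangle.$$

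The same formulas evaluate these as $\epsilon_j$, $0$ and $\beta_j\|a\|^2$. □

Along the path define

$$r_j=Jp_j+r^*+G\psi(p_j),\quad K_j=J+G\psi'(p_j),\quad y_0=Jp_0+r^*,\quad y_{j+1}=r_j+K_jd_j.$$

Thus $r_j$ is the filtered residual and $y_j$ is its linear prediction. On $S_j^\perp$, the matrix $K_j$ agrees with the filtered Jacobian $J+\Phi'_{t_j}(p_j)$. By definition,

$$r_j=y_j+Ge_j,\qquad K_j=J+\sum_{i\le j}GD_i. \tag{6}$$

### 2.4 Adaptive Measurements

An *experiment* is a finite sequence of measurements $Gg$. Each $g\in\mathcal H$ is chosen measurably from the earlier results and from independent random variables. Gram-Schmidt and induction show that, given the results so far, $G$ retains its original law on the orthogonal complement of the measured vectors.

An *advised experiment* also receives finitely many symbols from finite alphabets, and these may depend on $G$ in any way. Before each symbol it posts a probability vector on the alphabet, determined by what it knows. Let $\pi$ be the product of the posted probabilities of the symbols received. The *simulation* is the ordinary experiment in which the symbols are instead drawn at random with the posted probabilities.

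**Lemma 2.4** *Suppose $N^{-1}\log(1/\pi)=o(1)$. Then an event $E$ whose probability in the simulation is exponentially small has probability tending to zero in the advised experiment.*

*Proof.* For fixed $G$ and fixed independent variables, the simulation selects a string $a$ with probability $\pi(a)$. Hence, for every $\theta>0$,

$$\mathbb P\{E,\ \pi\ge e^{-\theta N}\}\le e^{\theta N}\,\mathbb E\sum_a\pi(a)1_E(a)=e^{\theta N}\,\mathbb P_{\rm sim}(E).$$

Take $\theta$ small. □

## 3. The Filtered Gauss-Newton Iteration

### 3.1 The Algorithm

Let $h_0\ge\dots\ge h_{k-1}>0$ and $h_k=0$.

---
**Algorithm 1** `sphergn`$(R,\{h_j\},k,n)$

$x_0=0$

**for** $j=0,\dots,k-1$ **do**

  evaluate $R$ on a new stencil with center $x_j$, scale $h_j$ and $n$ directions

  minimize $\|\bar R_{h_j}(x_j)+\nabla_{h_j}R(x_j)d\|$ over all $d$ orthogonal to the earlier steps with $\|d\|^2=h_j^2-h_{j+1}^2$

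  $x_{j+1}=x_j+d$

**end for**

---

The method differs from that of [19] in three ways. It takes one step for each scale, on a random stencil. It filters the residual as well as the Jacobian. Finally, the constraints on $d$ replace the line search.

### 3.2 Analysis of One Step

Let $Z$ be a standard $M\times N$ matrix, $v\ge0$ and $K=J+\sqrt v\,Z$. We use three known facts, valid under Assumption 2.1.

First, the empirical eigenvalue distribution of $K^TK$ converges in probability to a compactly supported nonrandom law $\mu_v$ [9]. Let $a_v=\min\operatorname{supp}\mu_v$, and for $\lambda>-a_v$ put

$$\tau_v(\lambda)=\alpha\int\frac{\mu_v(dz)}{z+\lambda},\qquad \chi_v(\lambda)=1-\alpha\int\frac{z\,\mu_v(dz)}{z+\lambda}.$$

For $\lambda>0$, the number $\tau=\tau_v(\lambda)$ satisfies [9]

$$\tau=\alpha\int\frac{\mu_0(dz)}{z/(1+v\tau)+(1+v\tau)\lambda+v(1-\alpha)}. \tag{7}$$

Second, for $v>0$ the law $\mu_v$ has a density on $(0,\infty)$ [10]. Since (7) gives $\lambda\tau\le1/(1+v\tau)$, it has no atom at zero either.

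Third, the least eigenvalue of $K^TK$ converges in probability to $a_v$ [2, 5]. This is also a case of the strong convergence theorem for real Gaussian and deterministic matrices in [13].

By Gaussian concentration, the convergence in the first and third facts is exponential.

For nonnegative arguments define

$$F(u;v,\beta,\epsilon,\delta)=\sup_{\lambda>-a_v}\left\{\frac{u}{1+\beta\tau_v(\lambda)}+\epsilon\chi_v(\lambda)-\lambda\delta\right\}. \tag{8}$$

This function is nondecreasing in $u$, and equals $u+\epsilon$ when $\delta=0$.

**Lemma 3.1** *Fix $j$. Let the matrices $Z_0,\dots,Z_j$ and the vector $\gamma$ be independent and standard. Let $\mathcal F$ be a σ-field that determines $Z_0,\dots,Z_{j-1}$ and is independent of $(Z_j,\gamma)$. Let the unit vector $\hat y\in\mathbb R^M$ and the subspace $V\subset\mathbb R^N$ be $\mathcal F$-measurable. Assume that $V$ has bounded dimension and contains $J^T\hat y$ and $Z_i^T\hat y$ for $i<j$. Put $K=J+\sum_{i\le j}\sqrt{\beta_i}Z_i$ and $v=\sum_{i\le j}\beta_i$. Then*

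$$\min_{d\perp V,\ \|d\|^2=\delta}\|\sqrt u\,\hat y+\sqrt\epsilon\,\gamma+Kd\|^2\ \longrightarrow\ F(u;v,\beta_j,\epsilon,\delta)$$

*exponentially, and uniformly over bounded nonnegative $u,\beta_0,\dots,\beta_j,\epsilon,\delta$. On bounded sets, $\sqrt F$ is Lipschitz in the square roots of these parameters.*

*Proof.* Outside an exponentially unlikely event, $\|Z_i\|\le3$ and $\|\gamma\|\le3$. The square root of the minimum is then Lipschitz in the square roots of the parameters. So it suffices to prove convergence for fixed parameters. The case $\delta=0$ is immediate, and we take $\delta>0$. All limits below are exponential.

Write $\beta=\beta_j$ and $\zeta=Z_j^T\hat y$. Let $A$ be the restriction of $(I-\hat y\hat y^T)K$ to $V^\perp$. Given $\mathcal F$, the objects $A$, $\zeta$ and $\gamma$ are independent. For $d\perp V$ we have $\hat y^TKd=\sqrt\beta\,\zeta\cdot d$. Since $\hat y\cdot\gamma\to0$, the objective differs uniformly by $o(1)$ from

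$$\ell(d)=(\sqrt u+\sqrt\beta\,\zeta\cdot d)^2+\|\sqrt\epsilon\,\gamma+Ad\|^2 .$$

By interlacing, the eigenvalue distribution of $A^TA$ tends to $\mu_v$. Let $q$ be a unit eigenvector for its least eigenvalue, chosen without reference to $\zeta$. Then $\zeta\cdot q\to0$, so $\|Aq\|^2=\|Kq\|^2-o(1)\ge a_v-o(1)$. Therefore $\|Aq\|^2\to a_v$.

Fix $\lambda>-a_v$. Let $\Gamma=(A^TA+\lambda I)^{-1}$ on $V^\perp$, extended by zero. Completing the square gives

$$\min_{d\perp V}\{\ell(d)+\lambda\|d\|^2\}
=\frac{(\sqrt u-\sqrt{\beta\epsilon}\,\zeta^T\Gamma A^T\gamma)^2}{1+\beta\,\zeta^T\Gamma\zeta}+\epsilon\,\gamma^T(I-A\Gamma A^T)\gamma .$$

By the Hanson-Wright inequality this converges to $L(\lambda)=u/(1+\beta\tau_v(\lambda))+\epsilon\chi_v(\lambda)$. The constrained minimum is thus at least $L(\lambda)-\lambda\delta-o(1)$, which proves the lower bound.

The left side of the last display is concave in $\lambda$. Its derivative is $\|d(\lambda)\|^2$, where $d(\lambda)$ is the minimizer. Hence $\|d(\lambda)\|^2\to L'(\lambda)$. If $L'(\lambda)=\delta$ for some $\lambda$, rescaling $d(\lambda)$ by $1+o(1)$ proves the upper bound.

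Otherwise $L'<\delta$ everywhere, because $L'(\infty)=0$. Choose $z$ with $|z|\le2\sqrt\delta$ so that $d=d(\lambda)+zq$ has $\|d\|^2=\delta$. Then

$$\ell(d)\le L(\lambda)-\lambda\delta+4\delta(a_v+\lambda)+o(1).$$

Let $\lambda\downarrow-a_v$. □

### 3.3 The Residual After $k$ Steps

Given $t_0\ge\dots\ge t_k$, take the numbers (5) and define

$$u_0=u^*,\qquad u_{j+1}=F(u_j;v_j,\beta_j,\epsilon_j,\delta_j),\qquad U(t_0,\dots,t_k)=u_k+\epsilon_k. \tag{9}$$

The function $U$ is continuous by Lemma 3.1. Let

$$U_k=\inf\{U(t_0,\dots,t_k):\ t_0\ge\dots\ge t_k=0\}. \tag{10}$$

Appending zeros shows that $U_{k+1}\le U_k\le u^*+B(0)$.

**Theorem 1** *Let Assumption 2.1 hold, and fix $k$ and the scales. If $n/N\to\infty$, the output of Algorithm 1 satisfies*

$$\|R(x_k)\|^2\le U(h_0^2,\dots,h_k^2)+o(1).$$

*Consequently, for each $\theta>0$ there is $m$ such that, with $n=mN$ and $N$ large, $\|R(x_k)\|^2\le U+\theta$ with probability at least $1-\theta$.*

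*Proof.* Let $\rho=h_0^2$ and $p_0=0$. We construct an advised experiment that produces an orthogonal path with $t_j=h_j^2$ and $x_j-p_j=o(1)$. At stage $j$ it measures only $\psi(p_j)$ and $\psi'(p_j)$.

By Lemma 2.3, in the simulation

$$Ge_j=\sqrt{\epsilon_j}\,\gamma_j,\qquad GD_j=\sqrt{\beta_j}\,Z_j\ \text{ on }S_j^\perp, \tag{11}$$

where $\gamma_j$ and $Z_j$ are standard and independent of each other and of the past. Whatever (11) leaves undetermined is filled in with independent Gaussians.

Suppose that $p_0,\dots,p_j$ have been built, using $e^{o(N)}$ possible advice strings. If $\delta_j=0$, take $d_j=0$. Otherwise consider

$$\min\{\|r_j+K_jd\|^2:\ d\perp S_j,\ \|d\|^2=\delta_j\}. \tag{12}$$

The data of the algorithm's subproblem are within $o(1)$ of those of (12), by Lemma 2.2 and the derivative bounds. So is its feasible set, because the earlier nonzero steps are orthogonal and have fixed lengths. The algorithm's step is therefore within $o(1)$ of a point $\hat d$ that is feasible for (12) and optimal to within $o(1)$.

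Let $A$ be the restriction of $K_j$ to $S_j^\perp$, and let $d^*$ solve (12). There is $\lambda$ with $A^TA+\lambda I\succeq0$ and $(A^TA+\lambda I)d^*=-A^Tr_j$ [16]. The excess of the objective at $\hat d$ is then

$$(\hat d-d^*)^T(A^TA+\lambda I)(\hat d-d^*)=o(1).$$

By (6), (11), interlacing and Lemma 2.4, the eigenvalue distribution of $A^TA$ tends to $\mu_{v_j}$, which has no atoms. For every $\theta>0$, all but the lowest $\theta N$ eigenvalues of $A^TA+\lambda I$ are thus bounded away from zero. Letting $\theta\to0$ slowly, we find that $\hat d-d^*$ is within $o(1)$ of the span of the lowest $o(N)$ eigenvectors.

The ball of radius $2\sqrt{\delta_j}$ in that span has an $o(1)$-net with $e^{o(N)}$ points. The advice names the net point nearest to $\hat d-d^*$, and the posted probabilities are uniform. Add this point to $d^*$ and rescale to length $\sqrt{\delta_j}$ to obtain $d_j$. Then $x_{j+1}-p_{j+1}=o(1)$, and $\|y_{j+1}\|^2$ is within $o(1)$ of the minimum (12).

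Adding constraints can only increase that minimum. Let $\hat y$ be the direction of $y_j$, arbitrary if $y_j=0$. Let $V$ be spanned by $S_j$, $J^T\hat y$ and the $Z_i^T\hat y$ with $i<j$. Lemmas 3.1 and 2.4 give

$$\|y_{j+1}\|^2\le F(\|y_j\|^2;v_j,\beta_j,\epsilon_j,\delta_j)+o(1).$$

By monotonicity and continuity, $\|y_k\|^2\le u_k+o(1)$. Since $t_k=0$, we have $R(p_k)=y_k+\sqrt{\epsilon_k}\gamma_k$. Its squared norm is $\|y_k\|^2+\epsilon_k+o(1)$, again by Lemma 2.4. Since $R(x_k)-R(p_k)=o(1)$, the first assertion follows.

If the second assertion failed for every $m$, a diagonal sequence would contradict the first. □

**Remark:** The proof needs only $x_0=o(1)$. By Lemmas 2.1 and 2.2, one unconstrained filtered Gauss-Newton step from any bounded point provides such an $x_0$, if its scale tends to infinity slowly enough. Not knowing the minimizer of the affine problem therefore costs one more round.

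### 3.4 A Lower Bound for All Methods with $k$ Rounds

A *method with $k$ rounds* chooses a finite set of points and receives the values of $R$ there, $k$ times in succession. It then returns a point $X$, which it need not have evaluated. Each choice is an arbitrary measurable function of the earlier values, of $J,r^*,\nu$, and of independent random numbers.

An exact directional derivative is also a measurement, and may be counted as one evaluation. So the next theorem covers methods that use $o(N)$ exact Jacobians in their $k$ rounds.

We will show that the successive conditional means of $X$ almost form an orthogonal path. To arrange this we reveal a small amount of information about $X$.

**Lemma 3.2** *Let $X$ take finitely many values in $\mathbb R^N$, and let $\kappa>0$. There is a partition $\mathcal C$ of these values, of entropy at most $\kappa^{-1}\mathbb E\|\mathbb E[X|\mathcal C]-\mathbb EX\|^2$, such that for all unit vectors $a$ and all $z\ge0$,*

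$$\mathbb P\{a\cdot(X-\mathbb E[X|\mathcal C])\ge z\mid\mathcal C\}\le e^{1-z^2/\kappa}.$$

*Proof.* Begin with one cell. Suppose the inequality fails in some cell, where the event has conditional probability $p$. Then $z^2>\kappa\log(e/p)$ and $0<p<1$. Split the cell by that event.

Per unit mass of the cell, the entropy grows by at most $p\log(e/p)$, and the variance of the conditional mean grows by at least $pz^2$. The entropy bound is thus preserved. Only finitely many splits are possible. □

**Theorem 2** *Let Assumption 2.1 hold and fix $k$. The output of any method with $k$ rounds and at most $T=o(N^2)$ evaluations satisfies*

$$\|R(X)\|^2\ge U_k-o(1).$$

*Proof.* We may fix the method's random numbers at a favorable value. By (3) and the Lipschitz bound on $R$, we may also assume that $X$ lies in a fixed finite subset of the ball of radius $r_0$, and that $\|X\|$ takes $O(N)$ values. Put $T'=T+k(N+1)$ and choose $\kappa$ with

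$$N\kappa\to\infty,\qquad \kappa\sqrt{T'}\to0. \tag{13}$$

*The experiment.* We embed the method in an advised experiment. The first symbol is $\rho=\|X\|^2$, which fixes $\psi$. For $j=0,\dots,k$ we then do the following.

1. Apply Lemma 3.2 to the present conditional law of $X$, and reveal the cell that contains $X$. Let $\mathcal G_j$ be all information so far, and put $m_j=\mathbb E[X|\mathcal G_j]$.
2. If $j=0$, put $p_0=m_0$. Otherwise let $d_{j-1}$ be the projection of $\Delta_{j-1}=m_j-m_{j-1}$ on $S_{j-1}^\perp$, and put $p_j=p_{j-1}+d_{j-1}$.
3. Measure $\psi(p_j)$ and $\psi'(p_j)$. If $j<k$, carry out round $j+1$ of the method.

We post the true conditional probabilities of the symbols. These, and the $m_j$, are fixed measurable functions of the record, so they are also defined in the simulation. The expected reductions in the conditional variance of $X$ add up to at most $r_0^2$. Therefore

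$$\mathbb E\log(1/\pi)\le O(\log N)+r_0^2/\kappa=o(N),$$

and Lemma 2.4 applies.

Lemma 3.2 and Jensen's inequality give, for every $a$,

$$\mathbb E[(a\cdot\Delta_j)^4\mid\mathcal G_j]\le C\kappa^2\|a\|^4. \tag{14}$$

So the projection of $\Delta_j$ on any $\mathcal G_j$-measurable subspace of bounded dimension is $o(1)$. In particular $d_j-\Delta_j=o(1)$ and $p_j-m_j=o(1)$. Since $m_k=X$, we obtain

$$t_k=o(1),\qquad R(X)=r_k+o(1). \tag{15}$$

*The new vectors are almost unmeasured.* Let $P_i$ be the orthogonal projector on the span of all vectors measured before $m_i$ is formed. Then $P_0=0$. For $i\ge1$, $P_i$ is $\mathcal G_{i-1}$-measurable and has rank at most $T'$. We claim that

$$\|P_ie_i\|=o(1)\quad(i\le k),\qquad \|P_iD_id_j\|=o(1)\quad(i\le j<k). \tag{16}$$

Let $i\ge1$. By Taylor's formula, each of $e_i$ and $D_id_j$ is within $o(1)$ of a vector

$$Y=\int_0^1w(z)\,\psi''(m_{i-1}+z\Delta_{i-1})[\Delta_{i-1},\Delta_l]\,dz,$$

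where $0\le w\le1$ and $l\ge i-1$. Condition on $\mathcal G_{i-1}$, and let primes on $Y$ and $\Delta$ denote an independent copy of the later variables. Let $Q$ project on the span of $m_{i-1}$, $\Delta'_{i-1}$ and $\Delta'_l$.

By (4), the function $x\mapsto\langle\psi(x),Y'\rangle$ depends only on $Qx$. Its second derivative is bounded on bounded sets. Hence

$$|\langle Y,Y'\rangle|\le C\|Q\Delta_{i-1}\|\,\|Q\Delta_l\|.$$

Since $Q$ is independent of the unprimed variables, (14) gives $\mathbb E\langle Y,Y'\rangle^2\le C\kappa^2$. The Cauchy-Schwarz inequality for Hilbert-Schmidt operators now yields

$$\mathbb E\|P_iY\|^2=\operatorname{tr}\big(P_i\,\mathbb E[Y\otimes Y]\big)\le\sqrt{T'}\,\big(\mathbb E\langle Y,Y'\rangle^2\big)^{1/2}\le C\kappa\sqrt{T'}.$$

With (13), this proves (16).

*Replacement by independent Gaussians.* Let $G_0',\dots,G_k'$ be independent copies of $G$, and put $\tilde G_i=G(I-P_i)+G_i'P_i$. Define $\gamma_i$ and $Z_i$ by (11), with $\tilde G_i$ in place of $G$.

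Let $\mathcal F_i$ be generated by $\mathcal G_i$ and the auxiliary Gaussians with index less than $i$. In the simulation, $\tilde G_i$ is a copy of $G$ that is independent of $\mathcal F_i$. By Lemma 2.3, $\gamma_i$ and $Z_i$ are then standard and independent of each other and of $\mathcal F_i$. For $i<k$ they are $\mathcal F_{i+1}$-measurable.

The vectors $e_i$ and $D_id_j$ range over Lipschitz families with $O(N)$ parameters. In the simulation, given $\mathcal F_{l-1}$, $G$ has its original law on the range of $P_l-P_{l-1}$. Apply Lemma 2.1 conditionally to each $G(P_l-P_{l-1})$ with $l\le i$, and to $G_i'P_i$. Lemma 2.4 transfers these uniform bounds to the advised experiment. By (16), the errors $(G-G_i')P_ie_i$ and $(G-G_i')P_iD_id_j$ are $o(1)$. So (6) gives

$$\begin{aligned}
y_{j+1}&=y_j+\sqrt{\epsilon_j}\,\gamma_j+\Big(J+\sum_{i\le j}\sqrt{\beta_i}\,Z_i\Big)d_j+o(1),\\
r_k&=y_k+\sqrt{\epsilon_k}\,\gamma_k+o(1).
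\end{aligned} \tag{17}$$

*The recursion.* Let $\hat y$ be the direction of $y_j$. Let $V$ be spanned by $J^T\hat y$ and the $Z_i^T\hat y$ with $i<j$. This subspace is $\mathcal F_j$-measurable. The auxiliary Gaussians are independent of the experiment, so (14) also holds given $\mathcal F_j$. Thus $d_j$ is within $o(1)$ of $V^\perp$.

The parameters (5) are now random but bounded. By (17), the $y_j$ are bounded with probability tending to one. Since Lemma 3.1 is uniform in the parameters, it gives, with Lemma 2.4,

$$\|y_{j+1}\|^2\ge F(\|y_j\|^2;v_j,\beta_j,\epsilon_j,\delta_j)-o(1).$$

Also $\|y_0\|^2\ge\|r^*\|^2$ and $\|r_k\|^2=\|y_k\|^2+\epsilon_k+o(1)$. Monotonicity and continuity give $\|r_k\|^2\ge U(t_0,\dots,t_k)-o(1)$. The theorem follows from (15) and the continuity of $U$. □

### 3.5 Selection of the Scales

**Theorem 3** *Let Assumption 2.1 hold and fix $k\ge1$. The infimum (10) is attained, and every minimizer has $t_{k-1}>0$. Let $h_j=\sqrt{t_j}$ for a minimizer, and let $n/N\to\infty$ with $n=o(N^2)$. Then Algorithm 1 has $\|R(x_k)\|^2\to U_k$ in probability.*

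*Proof.* Algorithm 1 has $\|x_k\|^2=t_0$. Theorem 1, (3) and continuity therefore show that $U\ge u^*+B(0)+1$ when $t_0>r_0^2$. So the infimum is attained.

For bounded $v$ we have $1-\chi_v(\lambda)\ge c/(C+\lambda)$, where $C$ bounds the support of $\mu_v$. From (8),

$$F\le u+\epsilon+C\delta-2\sqrt{c\,\epsilon\,\delta}. \tag{18}$$

Suppose that $t_{k-1}=0$, and let $j$ be the first index with $t_j=0$. Then $U=u_j+\epsilon_j$, and $\epsilon_j>0$ because $B$ is positive and strictly convex.

Add a small $\delta>0$ to $t_0,\dots,t_j$. This multiplies $\beta_i$ and $\epsilon_i$, for $i\le j$, by $1+O(\delta)$. By Lemma 3.1 it changes $u_j$ by $O(\delta)$. The new $\epsilon_{j+1}$ is $O(\delta^2)$. By (18), $U$ falls by at least $c\sqrt\delta-O(\delta)$, so the sequence was not a minimizer.

The last assertion follows from Theorems 1 and 2. □

For this class of problems, then, (10) selects all the scales, including the smallest. The smallest scale equals the length of the last step.

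## 4. Methods with $o(N)$ Evaluations

We now allow any number of rounds, but too few evaluations to form a Jacobian. This covers, for example, Broyden, Anderson and Jacobian-free Newton-Krylov iterations stopped after $o(N)$ evaluations. Define

$$U_\circ=u^*+\int_0^\infty\max_{\lambda\ge0}\{v(t)\chi_0(\lambda)-\lambda\}\,dt\ \le\ u^*+B(0). \tag{19}$$

The function $\chi_0$ is increasing and concave. Put

$$c_0=\chi_0'(0)=\tau_0(0),\qquad \Theta(t)=t+c_0B(t).$$

Let $t_*$ minimize the strictly convex function $\Theta$ on $[0,\infty)$. Then $c_0v(t)<1$ for $t>t_*$.

**Theorem 4** *Let Assumption 2.1 hold. The output of any method with $o(N)$ evaluations of $R$ satisfies $\|R(X)\|^2\ge U_\circ-o(1)$.*

*Conversely, for each $\theta>0$ there is a method that uses $J,r^*,\nu$ and a number of evaluations independent of $N$, and has $\|R(X)\|^2\le U_\circ+\theta$ with probability at least $1-\theta$ for large $N$.*

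*Proof. Lower bound.* Count the output as the last of $T=o(N)$ sample points. Choose orthonormal $q_1,\dots,q_T$ so that $q_i$ is determined before the $i$th evaluation and the $i$th point lies in the span of $q_1,\dots,q_i$.

The ball of radius $r_0$ in $\mathbb R^T$ has an $o(1)$-net with $e^{o(N)}$ points. By (3) and the Lipschitz bound, it suffices to treat $X=\sum a_iq_i$ for a fixed $a$ in that ball. The error terms must converge exponentially, uniformly in $a$.

Take $\rho=\|a\|^2$ and $p_i=\sum_{l\le i}a_lq_l$. Measure $\psi(p_0)$ at the start, and $\psi(p_i)$ just before the $i$th evaluation. By (2), $\langle\psi(p),\varphi_t(x)\rangle$ depends on $p$ only through $p\cdot x$. So $\psi(p_i)-\psi(p_{i-1})$ is orthogonal to every earlier measurement.

It follows that $\Phi(X)$ is the sum of the independent isotropic Gaussian vectors $G\psi(p_0)$ and $G(\psi(p_i)-\psi(p_{i-1}))$. The one with index $i$ has mean square $\int_{t_i}^{t_{i-1}}v$, where $t_{-1}=\infty$. Those with index at least $i$ are jointly independent of $p_i$.

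Fix $\sigma_1>\dots>\sigma_L>0$ and $0=\lambda_0\le\dots\le\lambda_L$. Let $l(t)$ be the number of $\sigma_l$ that are at least $t$, and put $\lambda(t)=\lambda_{l(t)}$. Let $\eta_l$ be the sum of the increments with $l(t_i)=l$, and put $b_l=\mathbb E\|\eta_l\|^2$. Define

$$w_l=-(J^TJ+\lambda_lI)^{-1}J^T\eta_l,\qquad W_l=\sum_{l'\ge l}w_{l'}.$$

For $l\ge1$, let $\bar p_l$ be the first $p_i$ with $t_i\le\sigma_l$. It is independent of $W_l$, so $\bar p_l\cdot W_l\to0$. We have

$$\|JX\|^2\ge2JX\cdot JW_0-\|JW_0\|^2,\qquad
\sigma_l\ge\|X-\bar p_l\|^2\ge2(X-\bar p_l)\cdot W_l-\|W_l\|^2 .$$

Multiply the second inequality by $\lambda_l-\lambda_{l-1}$ and sum over $l$. Add the first inequality, and add $2JX\cdot\Phi(X)$ to both sides. On the right, the terms linear in $X$ cancel by the definition of $w_l$. The cross terms between distinct $w_l$ tend to zero. Therefore

$$\|JX\|^2+2JX\cdot\Phi(X)+\int_0^\infty\lambda(t)\,dt\ \ge\ -\sum_lb_l\big(1-\chi_0(\lambda_l)\big)-o(1).$$

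Now $\|r^*+\Phi(X)\|^2\to u^*+\sum_lb_l$, and $\chi_0(\lambda(t))$ is nonincreasing in $t$. Hence

$$\|R(X)\|^2\ge u^*+\int_0^\infty\{v(t)\chi_0(\lambda(t))-\lambda(t)\}\,dt-o(1).$$

Each limit above concerns a linear or quadratic form in finitely many Gaussian vectors, and is exponential uniformly in $a$. The maximizer in (19) is bounded, nonincreasing in $t$, and zero for $t>t_*$. Approximating it by step functions proves the lower bound.

*Attainment.* For small $\kappa>0$, let $t_0=\Theta(t_*)-\kappa$ and $t_{-1}=\delta_{-1}=\infty$. Define

$$b_j=B(t_j)-B(t_{j-1}),\qquad \delta_j=\min(\delta_{j-1},c_0b_j),\qquad t_{j+1}=t_j-\delta_j,$$

and stop at the first index $k$ with $\delta_k\ge t_k$. As long as $\delta_j=c_0b_j$, we have $\delta_j=\Theta(t_j)-t_0\ge\kappa$. Once $c_0b_j>\delta_{j-1}$, the $\delta_j$ remain constant, because $v$ is decreasing. So $k$ is finite.

For $\kappa=0$ the recursion is $t_{j+1}=t_0-c_0B(t_j)$. It stays above $t_*$, and $\delta_j\to0$. By continuity in $\kappa$ and monotonicity of the $\delta_j$, we conclude that $t_{k-1}\le2\delta_{k-1}\to0$ as $\kappa\downarrow0$.

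Let $\lambda_j\ge0$ solve $b_j\chi_0'(\lambda_j)=\delta_j$. Take $\rho=t_0$ and $p_0=0$. Put $\eta_0=G\psi(p_0)$ and $\eta_j=G(\psi(p_j)-\psi(p_{j-1}))$. Let $d_j$ be the vector

$$-(J^TJ+\lambda_jI)^{-1}J^T\eta_j, \tag{20}$$

projected on $S_j^\perp$ and rescaled to length $\sqrt{\delta_j}$. As before, the $\eta_j$ are independent Gaussian vectors of mean square $b_j$. The projection and rescaling therefore change (20) by $o(1)$.

The vectors $r^*$ and $\eta_j+Jd_j$ are asymptotically orthogonal to each other, and

$$\|\eta_j+Jd_j\|^2\to b_j\chi_0(\lambda_j)-\lambda_j\delta_j=\int_{t_j}^{t_{j-1}}\{v(t)\chi_0(\lambda_j)-\lambda_j\}\,dt.$$

The equality holds because $\lambda_j>0$ implies $\delta_j=\delta_{j-1}$. The sum of these vectors over $j<k$, together with $r^*$, differs from $R(p_k)$ by $\Phi(p_k)-\Phi_{t_{k-1}}(p_{k-1})=O(\sqrt{t_{k-1}})$. So

$$\|R(p_k)\|^2\le U_\circ+C\sqrt{t_{k-1}}+o(1).$$

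The method takes the steps (20), replacing each $G\psi(p_j)$ by $\bar R_h(x_j)-Jx_j-r^*$ with $h^2=t_j$. By Lemma 2.2 and induction, $x_j-p_j=o(1)$ whenever $n\to\infty$. Take $\kappa$ small and then, by the diagonal argument of Theorem 1, $n$ a large constant. □

## 5. Example: Square Systems

**Theorem 5** *Let Assumption 2.1 hold with $M=N$. Then $U_k\to0$ as $k\to\infty$, for every $\nu$. On the other hand, $U_\circ>0$ if and only if $c_0v(0)>1$.*

*Proof.* Here $u^*=0$ and $\chi_v(\lambda)=\lambda\tau_v(\lambda)$. The second assertion follows from (19), since $\chi_0$ is concave with $\chi_0(0)=0$ and $\chi_0'(0)=c_0$.

Equation (7) now reads

$$\tau=(1+v\tau)\,\tau_0\big(\lambda(1+v\tau)^2\big)\le c_0(1+v\tau).$$

Let $\lambda\downarrow0$. If $c_0v<1$, then $\tau$ stays bounded and $\tau_v(0)=c_0/(1-c_0v)$. If $c_0v\ge1$, no finite limit is possible, so $a_v=0$.

Start at $t_0=\Theta(t_*)$ and apply Newton's method to the scalar equation $\Theta(t)=t_0$. By convexity, the iterates $t_j$ decrease strictly to $t_*$. From (5) and the Newton formula, $\Theta(t_j)-t_0=c_0\epsilon_j$. Hence

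$$\delta_j=\frac{c_0\epsilon_j}{1-c_0v_j}=\epsilon_j\tau_{v_j}(0).$$

If $u_j=0$, then $u_{j+1}=\sup_\lambda\epsilon_j\lambda\big(\tau_{v_j}(\lambda)-\tau_{v_j}(0)\big)=0$. So every $u_j$ vanishes along this sequence.

Follow the sequence to a large index $l$, and then set $t_{l+1}=t_*$. By (18), $u_{l+1}+\epsilon_{l+1}\to0$ as $l\to\infty$. This finishes the proof if $t_*=0$.

Otherwise $c_0v(t)\ge1$ on $[0,t_*]$. Cross that interval in $l$ equal steps. At these steps $a_{v_j}=0$, so (8) gives $u_{j+1}\le u_j+\epsilon_j$. The $l$ remaining values of $\epsilon_j$ are each $O(l^{-2})$. Thus $U\to0$. □

Theorems 1, 4 and 5 determine the cost of reaching $\|R\|^2\le u$ with probability $1/2$ for a square system, among all adaptive methods. A bounded number of evaluations suffices when $u>U_\circ$. When $0<u<U_\circ$, order $N$ evaluations are necessary, and Algorithm 1 shows that they suffice.

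To see the size of the effect, take $J=I$ and $B(t)=\sigma^2e^{-\omega t}$. The noise has amplitude $\sigma$ and slope $g=\sigma\sqrt\omega$. Then $U_\circ=0$ for $g\le1$, and for $g>1$,

$$U_\circ=\int_0^\infty\big(\sqrt{v(t)}-1\big)_+^2\,dt=\sigma^2\,\frac{g^2-4g+3+2\log g}{g^2}.$$

The value $g=1$ corresponds to the transition to an exponentially large mean number of equilibria in the closely related model of [15].

For $g=10$ we get $U_\circ\approx0.68\,\sigma^2$. In the limit, no method with $o(N)$ evaluations can remove even a third of the initial squared residual $\sigma^2$. Algorithm 1 removes all but an arbitrarily small fraction of it, in a number of iterations that does not depend on $N$.
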